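\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vh}{{\bm{h}}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}

\title{Note on a covariance bound for the variational gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Courville bounded the bias of variational inference by the standard deviations of the likelihood ratio and of its logarithm, by comparing means with medians.
This note gives a proof that uses only $\log t\leq t-1$ and one application of the Cauchy--Schwarz inequality.
It also yields a smaller bound, which holds without their restriction on the size of the variance.
\end{abstract}

\section{Introduction}

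Consider a model $p(\vv,\vh)$ with observed $\vv$ and latent $\vh$.
Variational inference replaces $\log p(\vv)$ by $\E[\log X]$, where $X>0$ is an unbiased estimator of $p(\vv)$.
The likelihood ratio $X=p(\vv,\vh)/q(\vh)$ with $\vh\sim q$ gives the \emph{evidence lower bound}, and an average of such ratios gives the \emph{importance weighted} bound of \citet{burda}.
The error made is the \emph{variational gap}
$$\Delta:=\log\E[X]-\E[\log X]\geq0.$$

\citet{maddison}, \citet{nowozin} and \citet{domke} relate $\Delta$ to the variance of $X$ as the number of averaged ratios grows.
\citet[Corollary~3]{huang} prove a non-asymptotic bound: if $\sigma_X$ and $\sigma_Y$ are the standard deviations of $X$ and $Y:=\log X$, then
\begin{equation}\label{eq:hc}
\sigma_X<p(\vv)\quad\Longrightarrow\quad\Delta\leq\frac{\sigma_X}{p(\vv)-\sigma_X}+\sigma_Y.
\end{equation}
Their proof, the only earlier one we know of, has two stages.
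The first bounds the distance from mean to median by the standard deviation, using the fact that a median minimizes the mean absolute error. It is applied to both $X$ and $Y$.
The second bounds $\Delta$ in terms of these two distances. It takes the tangent to $\log$ at the median of $X$, estimates the slope of that tangent, and uses that medians commute with $\log$.

We take the tangent at $X$ itself and weight it by $X$, which cancels the slope $1/X$.
The linear term then has mean zero, and what remains is a covariance:
$$\Delta\leq\frac{\Cov(X,Y)}{p(\vv)}\leq\frac{\sigma_X}{p(\vv)}\,\sigma_Y.$$
The whole first stage disappears, as do the medians and the slope estimate.
Moreover, the first term of the bound in \eqref{eq:hc} turns out to be unnecessary.

The ingredients are classical.
The first inequality above says that $\log\E[X]\leq\E[X\log X]/\E[X]$.
This is the inequality of \citet{slater} for the exponential function, known in variational inference as the \emph{evidence upper bound} \citep{ji,masrani}. Its distance from the evidence lower bound is the symmetrized Kullback--Leibler divergence \citep{brekelmans}.
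The second inequality is the Cauchy--Schwarz step of \citet{hammersley} and \citet{chapman}.
The closest argument is that of \citet{struski}, who average the same tangents without a weight and get $\Delta\leq\E[X]\,\E[1/X]-1$, which requires a negative moment of $X$.
Our contribution is the observation that the weighted average proves and improves \eqref{eq:hc}.
None of the results cited here is assumed below.

\section{Bounding the gap via covariance}

Let $X>0$ have finite mean $\mu_X$, and let $Y=\log X$ have finite mean $\mu_Y$, so that $\Delta=\log\mu_X-\mu_Y$.
The inequality $\log t\leq t-1$ at $t=\mu_X/x$ gives
\begin{equation}\label{eq:tangent}
\Delta\leq\Big(\frac{\mu_X}{x}-1\Big)+(\log x-\mu_Y)\qquad\text{for every }x>0.
\end{equation}

\citet[Proposition~2]{huang} also state their bound in terms of the medians $\nu_X$ and $\nu_Y$, which they assume to be unique.
We do not need that form for \eqref{eq:hc}, but it follows from \eqref{eq:tangent} by one substitution.\footnote{The idea here is theirs. We only shorten it, by evaluating the tangent at $\mu_X$ instead of passing through $\nu_X+C_X$.}

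\begin{proposition}
If $|\mu_X-\nu_X|\leq C_X<\mu_X$ and $|\mu_Y-\nu_Y|\leq C_Y$, then
$$\Delta\leq\frac{C_X}{\mu_X-C_X}+C_Y.$$
\end{proposition}
\begin{proof}
Put $x=\nu_X$ in \eqref{eq:tangent}. Then $x\geq\mu_X-C_X>0$, and $\log x=\nu_Y$ as $\log$ is increasing, so the two brackets are at most $C_X/(\mu_X-C_X)$ and $C_Y$.
\end{proof}

For the standard deviations, we let $x$ be random.

\begin{proposition}\label{prop:cov}
If $X$ and $Y$ have finite standard deviations $\sigma_X$ and $\sigma_Y$, then
$$\Delta\leq\frac{\sigma_X}{\mu_X}\,\sigma_Y.$$
\end{proposition}
\begin{proof}
Put $x=X$ in \eqref{eq:tangent}, multiply by $X$, and take expectations, which exist since $X,Y\in L_2$:
$$\mu_X\Delta\;\leq\;\E[\mu_X-X]+\E[X(Y-\mu_Y)]\;=\;\E[(X-\mu_X)(Y-\mu_Y)]\;\leq\;\sigma_X\sigma_Y.$$
The equality holds because $X-\mu_X$ and $Y-\mu_Y$ have mean zero. The last step is Cauchy--Schwarz.
\end{proof}

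We add two remarks, neither of which is needed for \eqref{eq:hc}.
First, the constant in Proposition~\ref{prop:cov} is best possible.
Fix $a\in(0,1)$, and let $X=e^{-L}$ with probability $a$ and $X=1$ otherwise, where $L>0$.
Then $\Delta=aL+\log(1-a+ae^{-L})$ and $\sigma_Y=L\sqrt{a(1-a)}$.
As $L\to\infty$, both $\Delta/\sigma_Y$ and $\sigma_X/\mu_X$ tend to $\sqrt{a/(1-a)}$, which can be any positive number.

Second, the argument of Huang and Courville allows any centered $L_r$ norm, $r\geq1$, in place of either standard deviation in \eqref{eq:hc}.
These variants need no medians either: it is enough to truncate the weight to $W=\min(X,\mu_X)$.
With $u_+=\max(u,0)$, multiplying \eqref{eq:tangent} at $x=X$ by $W$ gives
$$W\Delta\leq(\mu_X-X)_++\mu_X(Y-\mu_Y)_+.$$
Let $d_X=\E|X-\mu_X|$ and $d_Y=\E|Y-\mu_Y|$.
Since $\E[U_+]=\E|U|/2$ for centered $U$, the right side has mean $(d_X+\mu_Xd_Y)/2$, and $\E[W]=\mu_X-d_X/2$.
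If $d_X<\mu_X$, then $\E[W]>\mu_X/2$, and so $\Delta\leq d_X/\mu_X+d_Y$.
This implies all the variants, because the $L_1$ norm is at most the $L_r$ norm.

In the setting of variational inference, Proposition~\ref{prop:cov} says that once the relative standard deviation of the estimator is below one, the dispersion of its logarithm alone controls the bias.
In particular, we obtain \eqref{eq:hc}:

\begin{corollary}
Suppose $X>0$ and $\E[X]=p(\vv)$. Put $Y=\log X$, with $\sigma_Y=\infty$ if $Y\notin L_2$. Then
$$\sigma_X<p(\vv)\quad\Longrightarrow\quad\log p(\vv)-\E[\log X]\;\leq\;\sigma_Y\;\leq\;\frac{\sigma_X}{p(\vv)-\sigma_X}+\sigma_Y.$$
\end{corollary}
\begin{proof}
If $\sigma_Y=\infty$ there is nothing to prove. Otherwise apply Proposition~\ref{prop:cov}, where $\sigma_X/\mu_X<1$.
\end{proof}

\end{document}
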